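# Selling Queue Information When the Past Is Public: A Critical Delay and the Value of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an M/M/1 queue with load $\lambda>1$, in which a designer sells binding join-or-leave recommendations to users of two equally likely private types. A user may instead join uninformed at a price $p$, which is below the low type's value of immediate service. We ask how much revenue survives when the backlog is published for free with a delay $\tau$. The waiting cost is convex and log-concave, it cancels the value of service at backlog $N$, and $N$ is large. We find an explicit $s_c$ such that no mechanism earns more than $p+O(1/N)$ when $\tau\le s_cN$. For $\lambda>2$ this critical delay is exact. For every $\lambda>1$, the revenue available without publication is recovered if and only if $\tau/N\to\infty$. Memoryless policies, which are optimal without publication, recover it if and only if $\tau/N^2\to\infty$. Their gain over $p$ vanishes if and only if $\tau/N^2\to0$.

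## I. Introduction

Information can be sold only while its buyers are uncertain. In a dynamic system, old observations are often free, and they say something about the present. A seller of information who also controls the system therefore has a reason to keep it unpredictable. How well he succeeds depends on how fast the system can move.

Two theories bear on this problem. Mechanism design [2] studies how payments elicit private types. Information design [3] studies how a committed sender steers the actions of receivers. The sale of information [4] involves both.

Heydaribeni and Anastasopoulos [1] combined the two in a queue. Their designer sees the backlog, elicits each user's type, and charges for a recommendation. A user who declines may join the same queue uninformed, so the designer's policy also determines her outside option. In one of their numerical solutions, the backlog distribution has two distant peaks, one where joining is valuable and one where it is harmful. Their users know only this distribution. Yet even an old observation could tell a user which peak the queue is near.

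In this paper, we ask how old such an observation must be before the designer can profit from his information. Let $N$ be the backlog at which joining becomes worthless. Under the assumptions of Section II, we obtain two answers as $N\to\infty$.

First, there is a critical delay. Consider the time the server needs to bring the backlog from $N$ down to the level at which the high type would just pay the price $p$. Up to this delay, no mechanism beats the revenue $p$ of a fully used server at that price. If the high type alone can overload the server, every larger multiple of $N$ allows a nonvanishing gain.

Second, memory matters. The policies of [1] depend only on the current backlog and the reported type, and they need a delay of order $N^2$. For $N\ll\tau\ll N^2$ they gain nothing, while policies with memory lose nothing.

Signaling in queues is studied in [5], [6], where users hold steady-state beliefs. Equilibrium joining with outdated queue lengths is studied in [7], [8], without a seller of fresh information. In [9], memory helps a controller who cannot see the queue. Our designer sees it, and uses memory to move it unpredictably. Persuasion with random public revelations of a Markov state is studied in [10].

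The closest formulation is that of Iyer, Xu and Zu [11], whose receivers see the history of a Markov persuasion process with a lag. They order the sender's payoffs by the receivers' information, and show that history-independent policies are nearly optimal for large lags. We use their lagged information model, with transfers and private types. For the queue we obtain necessary as well as sufficient lags, and we separate the two classes of policies. The gap between $N$ and $N^2$ parallels the speed-up of Markov chains by lifting [12], [13]. Our analysis of memoryless policies uses Davies' method [14] and a discrete Hardy inequality [15], and we prove the versions we need.

Sections II and III give the model and the objectives. Section IV finds the taxes, and Section V bounds the revenue. The main results are in Section VI. Section VII gives an example and Section VIII concludes. Proofs are in the Appendix.

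## II. Model

We start from the model of [1]. An exponential server works at rate 1, and users arrive in a Poisson process of rate $\lambda>1$. Each user has a private type $i\in\{1,2\}$, and the two types are equally likely. A user of type $i$ who joins at backlog $x$ receives $iv(x)$. She has two options.

- She can decline the mechanism, and then either leave or join at price $p$.
- She can report a type and pay a tax, which may be negative. She must then follow the recommendation, and she pays nothing further.

Throughout the paper, $0\le p<1$ and
$$v(x)=V(x/N),\qquad V=1-C. \tag{1}$$
The cost $C$ is continuously differentiable and convex on $[0,\infty)$, and positive and log-concave on $(0,\infty)$. It is normalized by $C(0)=0$ and $C(1)=1$. This covers $C(z)=z^k$ for all $k\ge1$. The example in [1] has $k=2$.

Write $L=C'(1)$, $h(x)=1+C(x/N)$ and $y^\pm=\max(\pm y,0)$. Convexity on $[0,1]$ and log-concavity on $[1,\infty)$ give $C'\le L\max(1,C)$. Hence
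$$h(y)\le e^{L|y-x|/N}h(x),\qquad (v(y)-v(x))^+\le \tfrac LN|y-x|\,h(x). \tag{2}$$

Let $X_t$ be the backlog. A *policy* specifies the probability $\sigma_t(i)$ of admitting a user who reports $i$ at time $t$. It may use the past, a clock and private randomization, but not future arrivals or services. We work in steady state, so $(X_t,\sigma_t)$ is stationary and $\mathbb E|v(X_t)|<\infty$. A periodic policy is made stationary by a uniformly distributed phase, which is public. A policy is *memoryless* if $\sigma_t(i)$ is a fixed function of $(X_t,i)$, as in [1].

The new feature is a *delay* $\tau\in[0,\infty]$. A user arriving at time $t$ sees the whole path of the backlog up to time $t-\tau$. Taxes may depend on this public information under either class of policies. The setting of [1] is $\tau=\infty$.

## III. Mechanism Objectives

Consider an arrival at time 0. Write $X=X_0$ and $X'=X_{-\tau}$, and let $\mathcal F$ be the public information. Define
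$$\bar v=\mathbb E[v(X)\mid\mathcal F],\qquad q_i=\mathbb E[v(X)\sigma_0(i)\mid\mathcal F]. \tag{3}$$
If the tax for report $i$ is $\pi_i$, a truthful user gets $U_i=iq_i-\pi_i$. We impose the constraints of [1], now conditionally on $\mathcal F$.

- **Individual rationality.** Both types participate:
$$U_i\ge o_i:=(i\bar v-p)^+. \tag{4}$$
- **Incentive compatibility.** Neither type gains by misreporting:
$$q_1\le U_2-U_1\le q_2. \tag{5}$$

The designer maximizes the revenue rate $\frac\lambda2\mathbb E[\pi_1+\pi_2]$. We denote its supremum by $R_N(\tau)$, and its supremum over memoryless policies by $R^0_N(\tau)$.

## IV. Tax Function

**Lemma 1.** *Taxes satisfying (4) and (5) exist if and only if $q_1\le q_2$. The best taxes then leave $U_1=\max(o_1,o_2-q_2)$ and $U_2=\max(o_2,o_1+q_1)$. The resulting revenue rate*
$$r(\bar v,q_1,q_2)=\tfrac\lambda2\,(q_1+2q_2-U_1-U_2) \tag{6}$$
*is concave and Lipschitz. Moreover, $U_i=o_i$ for both types if*
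$$\bar v=p/2,\ \ q_1\le0\le q_2,\qquad\text{or}\qquad \bar v=p,\ \ q_1\le p\le q_2. \tag{7}$$

These taxes differ from those of [1, Theorem 3], which set $U_2-U_1=q_1$ and are stated there to be optimal. That statement can fail when (4) binds for type 2. For example, if $p=\bar v=0$ and $q_1<0<q_2$, that rule forces $U_1\ge-q_1>0$, although $U_1=U_2=0$ is feasible. We therefore allow all taxes.

Coarser information preserves $q_1\le q_2$, and $r$ is concave. By Jensen's inequality, $R_N$ and $R_N^0$ are nondecreasing in $\tau$.

## V. Information Design Problem

It remains to choose the policy. Define
$$\kappa=\min(\lambda-1,1),\qquad \alpha=\tfrac{3+\kappa}2,\qquad \beta=\tfrac{3-\kappa}2,$$
$$R^*=\kappa+p\max\{\beta/2,\ \beta-\lambda/2\}. \tag{8}$$
Since $p<1$, we have $R^*>p$. The next lemma bounds the revenue using only the forecast $m=\mathbb E[v(X)\mid X']$. For $\tau=\infty$, read $X'$ as an independent copy of $X$.

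**Lemma 2.** *Let $N\ge4L$. Every mechanism with revenue $R\ge0$ satisfies $\mathbb Eh(X)\le9$ and*
$$R\le p+\kappa\,\mathbb EG+20L/N,\qquad G:=v^-(X')-(p-2m)^+, \tag{9}$$
$$R\le R^*-\kappa\big(1-\mathbb Ev^+(X)\big)-\kappa\,\mathbb E(m-p)^++20L/N. \tag{10}$$

Our constructions use the *priority rule* that appears in Case 1 of [1, Theorem 4]. It favors type 2 when $v\ge0$ and type 1 when $v<0$. To admit users at total rate $a\in[0,\lambda]$, it admits the favored type with probability $\min(1,2a/\lambda)$ and the other type with probability $(2a/\lambda-1)^+$. Then $v\sigma(1)\le v\sigma(2)$, so $q_1\le q_2$ under every belief.

For this rule at scaled backlog $z$, put
$$\varphi(z,a)=V(z)\,\big(1,\sigma(1),\sigma(2)\big).$$
This function is continuous, because the favored type changes only where $V=0$. Let $m_0=p$ if $\lambda<2$, and $m_0=p/2$ otherwise. Let $m_*=p$ if $\lambda\le4/3$, and $m_*=p/2$ otherwise.

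**Lemma 3.** *For a bounded random variable $Z\ge0$, let $\rho(Z)=r(\mathbb E\varphi(Z,1))$.*

*(a) If $\mathbb EV(Z)=m_0$, then $\rho(Z)=p+\kappa\,\mathbb EV^-(Z)$.*

*(b) If $\mathbb EV(Z)=m_*$ and $\mathbb EV^+(Z)\ge p$, then $\rho(Z)=R^*-\kappa(1-\mathbb EV^+(Z))$.*

Thus the gain over $p$ comes from *jams*, the states with $v<0$. The risk of a jam makes uninformed joining unattractive, and type 2 pays to be admitted mainly at good times.

## VI. Structural Properties

All limits are taken as $N\to\infty$ with $\lambda$, $p$ and $C$ fixed. Define
$$s_c=1-C^{-1}(1-p/2). \tag{11}$$
With no admissions, the server takes mean time about $s_cN$ to go from $v=0$ to $2v=p$.

**Theorem 4 (critical delay).**

*(a) For every $\lambda>1$, $N\ge4L$ and $\tau\le s_cN$, we have $R_N(\tau)\le p+20L/N$.*

*(b) If $\lambda>2$ and $s>s_c$, then $\liminf R_N(sN)>p$.*

*(c) If $1<\lambda<2$ and $s>\dfrac{1-C^{-1}(1-p)}{1-\lambda/2}$, then $\liminf R_N(sN)>p$.*

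Below the critical delay, a user who sees a jam knows that the queue is still long. The revenue lost on her cancels what the jam earned.

Part (b) is less expected. The threshold does not depend on $\lambda$, although building a jam can take far longer than clearing it. The designer hides the build-up among false starts. He abandons almost every climb, so that no observed climb changes the forecast of $v$.

**Theorem 5 (memoryless policies).** *Let $\lambda>1$.*

*(a) There is $K=K(\lambda,L)$ such that $R^0_N(\tau)\le p+K\sqrt{1+\tau}/N$ for all $\tau$ and all $N\ge4L$.*

*(b) $R^0_N(\tau_N)\to p$ if and only if $\tau_N/N^2\to0$.*

*(c) If $p>0$, there are $k_1,k_2>0$ such that, for all small $s>0$,*
$$p+e^{-k_1/s}\le\liminf R^0_N(sN^2)\le\limsup R^0_N(sN^2)\le p+e^{-k_2/s}.$$

A memoryless policy makes the backlog a reversible chain. In steady state such a chain typically moves only $O(\sqrt\tau)$ in time $\tau$, whatever drifts the designer chooses.

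**Theorem 6 (full recovery).** *Let $\lambda>1$. Then $R_N^0(\infty)=R_N(\infty)\to R^*$, and*
$$R_N(\tau_N)\to R^*\iff \tau_N/N\to\infty,$$
$$R^0_N(\tau_N)\to R^*\iff \tau_N/N^2\to\infty.$$

In particular, for $N\ll\tau_N\ll N^2$ the optimal revenue tends to $R^*$, while the best memoryless revenue tends to $p$. A clock and one private coin toss per cycle supply enough memory.

## VII. Numerical Example

Take $C(z)=z^2$ and $p=0.2$, as in [1]. Then $s_c=1-\sqrt{0.9}\approx0.051$. The table evaluates our formulas at the load $\lambda=1.2$ of [1] and at $\lambda=3$. The entries are limits for large $N$, and the critical delay is $\inf\{s:\liminf R_N(sN)>p\}$.

| | $\lambda=1.2$ | $\lambda=3$ |
|---|---|---|
| Critical delay, in units of $N$ | between 0.051 and 0.264 | 0.051 |
| Optimal revenue, $N\ll\tau\ll N^2$ | 0.36 | 1.1 |
| Memoryless revenue, $N\ll\tau\ll N^2$ | 0.2 | 0.2 |

## VIII. Conclusion

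We studied the sale of queue recommendations to two user types when the past of the backlog is public. Under our assumptions, the relevant delay is of order $N$ for general policies and of order $N^2$ for memoryless ones. We found the critical delay exactly for $\lambda>2$. For $1<\lambda\le2$ and $p>0$, we showed that it is positive and finite, but we did not determine its value.

## Appendix

In proving upper bounds, we may assume that the revenue is nonnegative.

### A. Proof of Lemma 1

Constraint (5) requires $q_1\le q_2$. Together, (4) and (5) make the stated values lower bounds on $U_1$ and $U_2$. If $q_1\le q_2$, these values are feasible, because
$$U_1+q_1=\max(o_1+q_1,\,o_2+q_1-q_2)\le U_2\le\max(o_1+q_2,\,o_2)=U_1+q_2.$$
Both values are convex and piecewise linear in $(\bar v,q_1,q_2)$, which gives the properties of $r$. The cases in (7) follow by substitution. ∎

### B. Proof of Lemma 2

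Let $\mu$ be the law of $X$, and let $A=\mathbb Ev^+(X)$ and $B=\mathbb Ev^-(X)$. Put $a=\frac\lambda2(\sigma_0(1)+\sigma_0(2))$. In steady state, upward and downward crossings of each level balance:
$$\mathbb E[a;X=x]=\mu(x+1). \tag{12}$$
The function $V^+$ is $L$-Lipschitz, $v^-(0)=0$, and $\mathbb Eh(X)\le2+B$. So (2) and (12) give
$$\mathbb E[av^+(X)]\le A+\tfrac LN,\qquad \mathbb E[av^-(X)]\ge B-\tfrac LN(2+B).$$

Let $\omega=\frac\lambda2(\sigma_0(1)+2\sigma_0(2))$. For $\lambda\ge2$, use $a\le\omega\le2a$. For $\lambda<2$, use $2a-\lambda/2\le\omega\le a+\lambda/2$. In both cases,
$$\mathbb E[\omega v(X)]\le\alpha A-\beta B+\tfrac{2L}N(3+B).$$
The left side is at least $R\ge0$, and the right side is at most $(7-B)/2$. Hence $B\le7$ and $\mathbb Eh(X)\le9$.

Put $O(y)=\frac\lambda2[(y-p)^++(2y-p)^+]$. This function is convex, so (4) and Jensen's inequality give
$$R\le\alpha A-\beta B-\mathbb EO(m)+20L/N.$$
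Since $\mathbb Em=A-B$, the main term can be written as either
$$\kappa B+\mathbb E[\alpha m-O(m)]\qquad\text{or}\qquad\kappa A+\mathbb E[\beta m-O(m)]. \tag{13}$$

The concave function $\alpha y-O(y)$ has maximum $p$, attained at $m_0$. It equals $\alpha y$ for $y\le p/2$. Since $2\kappa\le\alpha\le2$, it is everywhere at most $p-\kappa(p-2y)^+$. As $B=\mathbb Ev^-(X')$, this proves (9).

The concave function $\beta y-O(y)$ has maximum $R^*-\kappa$, attained at $m_*$. For $y>p$ its slope is $\beta-3\lambda/2\le-\kappa$. This proves (10). ∎

### C. Proof of Lemma 3

Let $A=\mathbb EV^+(Z)$, $B=\mathbb EV^-(Z)$ and $\bar v=A-B$. If $\lambda\ge2$, then $q_1=-2B/\lambda$ and $q_2=2A/\lambda$. If $\lambda<2$, then
$$q_1=\bar v-(2-2/\lambda)A,\qquad q_2=\bar v+(2-2/\lambda)B.$$
In each case of the lemma, (7) holds. For (b) with $4/3<\lambda<2$, this uses $2-2/\lambda>1/2$ and $A\ge p$. Hence $\rho(Z)=\alpha A-\beta B-O(\bar v)$. The two forms in (13) give (a) and (b). ∎

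### D. Proof of Theorem 4

*Part (a).* By log-concavity, $C(z-s_c)/C(z)$ is nondecreasing for $z\ge1$. At $z=1$ it equals $1-p/2$. Therefore
$$p-2V(z-s_c)\ge(2-p)(C(z)-1)\ge V^-(z)\qquad(z\ge1). \tag{14}$$

Let $\Pi$ count the potential service completions in $(-\tau,0]$. It has mean $\tau$ and is independent of $X'$, and $X\ge(X'-\Pi)^+$. The function $y\mapsto V(y^+)$ is concave and nonincreasing. By Jensen's inequality, $m\le V((X'-\tau)^+/N)$.

If $z=X'/N>1$, it follows that $m\le V(z-s_c)$, and (14) gives $G\le0$. If $z\le1$, then $v^-(X')=0$ and again $G\le0$. Now apply (9).

For the other parts, we first show that the queue can follow a random path. A *plan* consists of finitely many continuous, piecewise $C^1$ paths $z_j:[0,T]\to(0,\infty)$ and a random index $J$. All paths start and end at one common point. Their velocities lie in a compact subset of $(-1,\lambda-1)$.

Write $Z=z_J$. Let $\mathcal H_u\subseteq\sigma(J)$ be a filtration to which $Z$ is adapted, with $\mathcal H_u$ trivial for $u<0$.

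**Lemma 7.** *For every plan and every $s>0$,*
$$\liminf R_N(sN)\ge\frac1T\int_0^T\mathbb E\,r\Big(\mathbb E\big[\varphi(Z_u,1+\dot Z_u)\mid\mathcal H_{u-s}\big]\Big)\,du. \tag{15}$$

*Proof.* Concatenate independent copies of the plan, and put $W_t=X_t-NZ_{t/N}$. Use the priority rule with rate
$$a_t=1+\dot Z_{t/N}-N^{-1/2}\operatorname{sgn}W_t,$$
except that $a_t=0$ at the cap $\lceil N(1+\max_{j,u}z_j(u))\rceil$. For large $N$, we have $a_t\in[0,\lambda]$. The backlog at the starts of cycles is a finite Markov chain. Take a stationary version and randomize the phase.

The drift of $W^2$ is
$$2W\big(a-\mathbf 1_{X>0}-\dot Z\big)+a+\mathbf 1_{X>0}\le-2N^{-1/2}|W|+\lambda+1.$$
For large $N$ this bound also holds at $X=0$, where $W<0$, and at the cap, where $W>0$. The mean drift is zero in steady state, so $\mathbb E|W|\le(\lambda+1)\sqrt N/2$.

In particular, the cap has vanishing probability. By uniform continuity, $\varphi(X/N,a)-\varphi(Z,1+\dot Z)\to0$ in $L^1$.

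Now give a user arriving at phase $u$ both $\mathcal H_{u-s}$ and the indices of all earlier cycles. Since $r$ is concave, this can only lower the revenue. The published backlog was generated from the past of $Z$ and independent noise. So her belief about the current index is its law given $\mathcal H_{u-s}$. As $r$ is Lipschitz, (15) follows. ∎

*Parts (b) and (c).* Put $z_*=V^{-1}(m_0)\in(0,1]$ and
$$(c_0,d_0)=\begin{cases}(1,\ \lambda/2-1),&\lambda>2,\\ (1-\lambda/2,\ \lambda-1),&\lambda<2.\end{cases}$$
In both parts, the hypothesis is $s>(1-z_*)/c_0$.

*Step 1: plans with a constant forecast.* Suppose that a plan has velocities in $(-c_0,d_0)$ and satisfies
$$\mathbb E[V(Z_u)\mid\mathcal H_{u-s}]=m_0\quad\text{for all }u. \tag{16}$$
Let $a=1+\dot Z$, and let $\omega$ be as in Appendix B.

If $\lambda>2$, then $a<\lambda/2$, so only the favored type is admitted. Hence $q_1\le0\le q_2$ and $\omega V=a(2V^+-V^-)$.

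If $\lambda<2$, then $a>\lambda/2$, so the favored type is always admitted. Hence $q_1\le p\le q_2$ and $\omega V=(a+\lambda/2)V^+-(2a-\lambda/2)V^-$.

In both cases (7) holds. Also, $\omega V$ equals $\alpha V^+-\beta V^-$ plus $\dot Z$ times a continuous function of $Z$. The last term integrates to zero along a closed path. Since $\alpha m_0-O(m_0)=p$, the right side of (15) is
$$p+\frac\kappa T\int_0^T\mathbb EV^-(Z_u)\,du.$$
It therefore suffices to find such a plan that exceeds level 1 with positive probability.

*Step 2: false starts.* Choose $\bar z>1$, $c\in(0,c_0)$ and $\delta>0$ with $(\bar z-z_*)/c\le s-2\delta$. Choose $n$ so large that $d=(\bar z-z_*)/(n\delta)<d_0$, and set $T=n\delta+s$.

For $0\le j\le n$, define a path $\hat z_j$ as follows. It starts at $z_*$ and rises at speed $d$ until time $j\delta$. It then falls at speed $c$ to $z_*$ and stays there. Its deficit
$$y_j(u)=m_0-V(\hat z_j(u))\ge0$$
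vanishes at $u=0$ and for $u\ge b_j:=j\delta+s-2\delta$. Also, $y_0\equiv0$.

*Step 3: cancelling the deficits.* For $j\ge1$, let $\chi_j$ be the symmetric tent function of height 1 on $[b_j,b_j+2\delta]$. Let $\chi_0$ equal 1 on $[0,s-\delta]$, fall linearly to 0 at $s$, and vanish afterwards. Then $\sum_j\chi_j=1$ on $[0,b_n]$. Wherever $\chi_j\ne0$, we have $y_l=0$ for all $l\le j$.

Let $w_j=\mathbb P(J=j)$ be proportional to $\varepsilon^j$. Define $z_j$ by
$$V(z_j)=m_0-y_j+e_j,\qquad e_j=\chi_j\sum_{l>j}\varepsilon^{l-j}y_l.$$
The correction $e_j$ is nonzero only where $\hat z_j=z_*$. Its values and slopes tend to zero uniformly as $\varepsilon\to0$, and $V'(z_*)\ne0$. So for small $\varepsilon>0$ we obtain a plan with velocities in $(-c_0,d_0)$. The path $z_n$ reaches $\bar z>1$.

We have $w_je_j=\chi_j\sum_lw_ly_l$. Summing over $j$ gives
$$\mathbb EV(Z_u)=m_0\quad\text{for all }u. \tag{17}$$

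Let $\mathcal H_u$ be generated by the events $\{J=j\}$ with $j\delta\le u$. All paths with $j\delta>u$ agree on $[0,u]$, so $Z$ is adapted.

On an atom $\{J=j\}$ of $\mathcal H_{u-s}$ with $j\delta\le u-s$, we have $u\ge b_j+2\delta$. Thus $V(Z_u)=m_0$ there. At most one atom remains, and by (17) its conditional mean is also $m_0$. This proves (16). ∎

### E. Proof of Theorem 5

Write $\Delta=X-X'$.

**Lemma 8.** *For a memoryless mechanism with nonnegative revenue, $N\ge4L$ and $0\le\theta\le1$,*
$$\mathbb E\big[h(X')e^{\theta|\Delta|}\big]\le18\exp\big(2\sqrt\lambda\,\tau(\theta+L/N)^2\big).$$

*Proof.* Let $Q$ be the generator on $L^2(\mu)$, and let $\Gamma g(x)=a(x)g(x+1)$. By (12), $\Gamma^*g(x)=\mathbf 1_{x>0}\,g(x-1)$ and $\|\Gamma\|\le\sqrt\lambda$. The bounded operator
$$Q_\gamma=Q+(e^\gamma-1)\Gamma+(e^{-\gamma}-1)\Gamma^*$$
has entries $Q(x,y)e^{\gamma(y-x)}$. Expanding the exponential gives
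$$\mathbb E[g(X')g(X)e^{\gamma\Delta}]=\langle g,e^{\tau Q_\gamma}g\rangle\qquad(0\le g\in L^2(\mu)).$$

Since $\langle g,Qg\rangle\le0$, every $g\in L^2(\mu)$ and $|\gamma|\le2$ satisfy
$$\langle g,Q_\gamma g\rangle\le2\sqrt\lambda(\cosh\gamma-1)\|g\|^2\le2\sqrt\lambda\,\gamma^2\|g\|^2.$$
Hence $\|e^{\tau Q_\gamma}\|\le e^{2\sqrt\lambda\tau\gamma^2}$.

Take $g=\sqrt h$, so that $\|g\|^2\le9$. By (2), $h(X')\le g(X')g(X)e^{L|\Delta|/N}$. Adding the bounds for $\gamma=\pm(\theta+L/N)$ finishes the proof. ∎

**Lemma 9.** *Let $Z$ have a density $f$ on $[0,D]$ with Lipschitz logarithm. Suppose that $\xi\in[0,D]$ and $H>0$ satisfy $\int_z^Df\le Hf(z)$ for $z\ge\xi$, and $\int_0^zf\le Hf(z)$ for $z\le\xi$. Then, for $s\ge0$,*
$$\liminf R_N^0(sN^2)\ge\rho(Z)-K_0\,\Sigma\,e^{-bs/H^2}.$$
*Here $b=1/(8(\lambda+1))$, $K_0$ is a Lipschitz constant of $r$, and $\Sigma^2=\mathbb E\|\varphi(Z,1)-\mathbb E\varphi(Z,1)\|^2$.*

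*Proof.* Take $\mu(x)\propto f(x/N)$ on $\{0,\dots,\lfloor DN\rfloor\}$. Use the priority rule with $a(x)=\mu(x+1)/\mu(x)$. This rate tends to 1 uniformly, except at the last state, where it is 0. So it is feasible for large $N$. The mean and variance of $\varphi(X/N,a(X))$ converge to those of $\varphi(Z,1)$.

Let $x_*=\lfloor\xi N\rfloor$. Let $\nu(x)$ be $\mathbb P(X>x)$ for $x\ge x_*$, and $\mathbb P(X\le x)$ for $x<x_*$. Since $f$ is continuous and bounded away from zero, Riemann sums give $\nu(x)\le2HN\mu(x+1)$ for all $x$ when $N$ is large.

The Dirichlet form of the chain is $\mathcal E(g)=\sum_x\mu(x+1)(g(x+1)-g(x))^2$. Suppose that $g(x_*)=0$. Summation by parts, the Cauchy–Schwarz inequality and $\mu(x+1)\le\lambda\mu(x)$ give
$$\|g\|^2\le\sum_x\nu(x)\,|g(x+1)^2-g(x)^2|\le2HN\sqrt{2(\lambda+1)\mathcal E(g)}\;\|g\|.$$

So the spectral gap is at least $b/(HN)^2$. By the Markov property, the $L^2$ distance of $(\bar v,q_1,q_2)$ from its mean is at most $e^{-bs/H^2}(\Sigma+o(1))$. The Lipschitz property of $r$ gives the claim. ∎

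*Upper bounds.* By (2),
$$G\le v^-(X')-m^-\le(m-v(X'))^+\le\tfrac LN\,h(X')\,\mathbb E\big[|\Delta|\,\big|\,X'\big].$$
For $\tau\le N^2$, use $|\Delta|\le e^{\theta|\Delta|}/\theta$ with $\theta=(1+\tau)^{-1/2}$. Then $\tau(\theta+L/N)^2\le(1+L)^2$, so Lemma 8 and (9) prove (a). For $\tau>N^2$, part (a) follows from (10).

Now let $p>0$, so that $s_c>0$. If $z=X'/N>1$, then
$$v(X)\le V(z-s_c)+h(X')\mathbf 1_{|\Delta|>s_cN}.$$
By (14), $\mathbb EG\le2\,\mathbb E[h(X');|\Delta|>s_cN]$. Apply Lemma 8 with $\tau=sN^2$ and $\theta=s_c/(8\sqrt\lambda\,sN)$. For large $N$,
$$\mathbb EG\le36\exp\Big(-\frac{s_c^2}{16\sqrt\lambda\,s}+4\sqrt\lambda\,L^2s\Big).$$
With (9), this proves the upper bound in (c).

*Lower bounds.* Take $f(z)\propto e^{-k|z-\xi|}$ on $[0,3]$. As $k\to\infty$, $\mathbb EV(Z)\to V(\xi)$ uniformly in $\xi$. For large $k$, the intermediate value theorem gives a $\xi$ with $\mathbb EV(Z)=m_0$.

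Lemma 9 applies with $H=1/k$, and the corresponding $\Sigma_k$ tends to 0. Also, $f\ge e^{-3k}/3$, and $V^-\ge1$ on $[2,3]$. Lemma 3(a) therefore gives
$$\liminf R_N^0(sN^2)\ge p+\tfrac\kappa3e^{-3k}-K_0\Sigma_ke^{-bsk^2}.$$

Taking $s=0$ and $k\to\infty$ shows that $\liminf R^0_N(0)\ge p$. For small $s>0$, take $k=4/(bs)$. The right side is then at least $p+e^{-4k}$, also when $p=0$. This proves the lower bound in (c). These two bounds, part (a) and monotonicity in $\tau$ prove (b). ∎

### F. Proof of Theorem 6

When $\tau=\infty$, replace $\sigma_0(i)$ by $\mathbb E[\sigma_0(i)\mid X]$. By (12), this memoryless policy has the same backlog law and the same unconditional means in (3). By concavity it earns at least as much. So $R^0_N(\infty)=R_N(\infty)$.

By (10), $R_N(\tau)\le R^*+20L/N$ for every $\tau$. The limit at $\tau=\infty$ is a special case of the sufficiency statements below.

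*Sufficiency with memory.* Let $Z$ take two values $z_-<z_+$, with $z_->0$ small and $z_+$ large. Choose their probabilities so that $\mathbb EV(Z)=m_*$. The probability of $z_+$ vanishes as $z_+\to\infty$. By Lemma 3(b), $\rho(Z)$ can be made arbitrarily close to $R^*$.

Fix such a $Z$, and use its two probabilities in a plan with $T=s$ large. One path stays at $z_-$. The other moves to $z_+$ at speed $\kappa/2$, waits, and returns at the same speed, arriving at time $T$.

Here $\mathcal H_{u-s}$ is trivial for $u<T$. The integrand in (15) is bounded uniformly in $s$, and it equals $\rho(Z)$ outside a set of length at most $4z_+/\kappa$. Letting $s\to\infty$ and using monotonicity proves sufficiency.

*Sufficiency without memory.* Mix the uniform density on $[0,D]$ with the density proportional to $e^{-kz}$ on $[0,D]$. The mean of $V$ under the first tends to $-\infty$ as $D\to\infty$. For fixed $D$, its mean under the second tends to 1 as $k\to\infty$.

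So there are mixtures with $\mathbb EV(Z)=m_*$ and $\mathbb EV^+(Z)$ arbitrarily close to 1. Each satisfies Lemma 9 with $\xi=0$ and some finite $H$. Let $s\to\infty$, and apply Lemma 3(b) and monotonicity.

*Necessity.* Pass to a subsequence on which $\tau\le sN$ for a fixed $s$, or $\tau\le sN^2$ in the memoryless case. By (2),
$$\mathbb E[h(X)^2;X'<N]\le4\,\mathbb Ee^{2L\Delta^+/N}\le M^2,$$
where $M$ depends on neither $N$ nor the mechanism. In the first case this holds because $\Delta^+$ is at most the number of arrivals in $(-\tau,0]$, which is Poisson with mean $\lambda\tau$. In the second case it follows from Lemma 8 with $\theta=2L/N$.

Let $\eta=1-\mathbb Ev^+(X)$. Then $\mathbb P(X\ge N)=\mathbb P(X'\ge N)\le\eta$. Since $v^-\le h\,\mathbf 1_{x\ge N}$, the Cauchy–Schwarz inequality gives $\mathbb E[v^-(X);X'<N]\le M\sqrt\eta$. Therefore
$$\mathbb E(m-p)^+\ge\mathbb E[v(X)-p;\,X'<N]\ge1-p-2\eta-M\sqrt\eta.$$
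As $p<1$, the sum $\eta+\mathbb E(m-p)^+$ is at least a positive constant that depends only on $p$ and $M$. By (10), the revenue stays bounded away from $R^*$ along the subsequence. ∎
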